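\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\load}{\mathit{load}}
\newcommand{\req}{\mathit{request}}
\newcommand{\bud}{\mathit{budget}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\begin{titlepage}
\title{Distributed Fractional Vertex Cover in $f(d(v))$ Rounds:\\ The Approximation Threshold is $1+1/\sqrt{2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well fractional vertex cover and fractional matching can be approximated when every vertex $v$ must complete within a number of rounds that depends only on its own degree $d(v)$. For every $0<\epsilon\leq 1$, we give a deterministic $(1+1/\sqrt{2}+\epsilon)$-approximation algorithm for both problems, with vertex weights, in which $v$ completes in $O(\log d(v)/(\epsilon\log\log d(v)))$ rounds, or in $O(1/\epsilon)$ rounds if $d(v)\leq 16$. The best factor previously known under such a guarantee was $2+\epsilon$. We then prove that for neither problem can a factor below $1+1/\sqrt{2}$ be obtained in $f(d(v))$ rounds, for any function $f$, even in expectation on unweighted bipartite graphs. In contrast, on such graphs a factor of $1+\epsilon$ is known to be possible when the time may depend on the maximum degree.
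\end{abstract}

\thispagestyle{empty}
\end{titlepage}

\section{Introduction}
We show that $\rho^*=1+1/\sqrt{2}\approx 1.707$ is the exact approximation threshold for fractional minimum weight vertex cover (MWVC), and for its dual, among distributed algorithms in which the running time of each vertex is bounded in terms of its own degree.

The question comes from the algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17}, which finds a vertex cover and an edge packing (for unit weights, a fractional matching) whose values are within a factor of $2+\epsilon$. Its complexity is usually quoted in terms of the maximum degree $\Delta$, but its guarantee is stronger: for a constant $\epsilon$, a vertex of degree $d$ is done after $O(\log d/\log\log d)$ rounds, however large the degrees around it are. We call an algorithm \emph{degree-local} if there is a function $f$ such that every vertex $v$ fixes its output within $f(d(v))$ rounds. Does such a guarantee cost anything in the quality of the solution? For integral covers in general graphs it costs essentially nothing, since a constant factor below $2$ needs $\Omega(\log n)$ rounds even when degrees are bounded~\cite{PR07,GS14}. The two fractional problems, however, have $(1+\epsilon)$-approximations in $O(\epsilon^{-4}\log\Delta)$ rounds on unweighted graphs~\cite{KMW06}, so for them the answer could be anywhere between $1$ and $2$.

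Our first result is a deterministic $(\rho^*+\epsilon)$-approximation for both fractional problems, with the same bound on the number of rounds of each vertex as in~\cite{BCS17} (Theorem~\ref{thm:alg}). For a constant $\epsilon$ this dependence on the degree is optimal~\cite{KMW16}. The algorithm uses no IDs and no global parameters, and for polynomially bounded integer weights and polynomially bounded $1/\epsilon$ it runs in the CONGEST model. Unlike~\cite{BCS17}, we assume that all vertices start together.

Our main result is that no degree-local algorithm has a factor below $\rho^*$, for either problem and for any function $f$ (Theorem~\ref{thm:lb}). This holds on unweighted bipartite graphs that come with a $2$-coloring, and for randomized algorithms whose output is always feasible and whose factor is measured in expectation. Thus, once a vertex of degree $d$ is given order $\log d/\log\log d$ rounds, giving it $2^{2^d}$ rounds does not move the threshold. The lower bound also applies to integral matchings, for which $O(\log\Delta/\log\log\Delta)$ randomized rounds give any constant factor above $1$~\cite{BCGS17}. The same technique shows that for any constant factor below $4/3$, vertices of degree $2$ must wait $\Omega(\log\Delta/\log\log\Delta)$ rounds, even if all other vertices have unlimited time (Theorem~\ref{thm:two}).

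The reason behind both bounds is that a degree-local algorithm faces an \emph{online} problem, in which degree plays the role of time. Our algorithm handles the vertices by increasing order of magnitude of their degrees, and carries out the water-filling process of online matching using the requests and budgets of~\cite{BCS17}. The challenge is in the other direction. An online adversary can withhold the future, whereas here the entire graph is present from the start, and a vertex sees the high-degree vertices near it together with their edges. Our key tool is a construction that surrounds the edges of the ``future'' by many decoy edges, all of which are covered by a negligible set of vertices. The decoys raise the degrees of the vertices that decide late, and leave unchanged the degrees of those from whom the future is being hidden. This lets us repeat the construction at any number of scales.

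Sections~\ref{sec:template}--\ref{sec:congest} give the algorithm. Section~\ref{sec:hide} gives the hiding construction, and Section~\ref{sec:lb} derives the lower bounds from it.

\paragraph{Related Work:}
The dependence on $\epsilon$ in~\cite{BCS17} was improved in~\cite{BEKS18,BEKS19}, and~\cite{BEKS18} includes a degree-local version. As a function of $n$ alone, a randomized algorithm taking $O(\log n/\log^2\log n)$ rounds is given in~\cite{Dav26}. All of these have factor $2+\epsilon$. A per-vertex guarantee of a probabilistic kind is known for maximal independent set~\cite{Gha16}, and running times averaged over the vertices are studied in~\cite{BGKO22}. We are not aware of earlier work on the best factor of degree-local algorithms. The lower bound of Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} (see also~\cite{CL21}) restricts the growth of $f$, but says nothing once $f(d)$ exceeds order $\log d/\log\log d$. We borrow from it the idea of making vertices look alike by using small clusters, geometrically growing degrees and lifts of high girth.

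The constant $1/\rho^*=2-\sqrt{2}$ is known from online algorithms. Huang, Peng, Tang, Tao, Wu and Zhang~\cite{HPT19} prove that it is the competitive ratio of water-filling for fully online fractional matching, and that their hard instance applies to all algorithms under edge arrivals. Section~\ref{sec:template} is their analysis, with weights and with room for error. One of the two instances in Section~\ref{sec:lb} is modeled on theirs; it has to be redesigned because in our setting the deadline of a vertex can be read from its degree. In the fully online model itself, edges are revealed earlier and $2-\sqrt{2}$ can be beaten~\cite{HTWZ20}. Online fractional vertex cover has been studied under vertex arrivals, where the optimal ratio is a different constant, about $1.901$~\cite{WW15,Lu26}.

\section{A water-filling template for fractional MWVC}
\label{sec:template}
This section gives conditions under which an edge packing yields a fractional cover of comparable weight. No model of computation is involved. The function $g$ and identity~(\ref{eq:square}) below are due to~\cite{HPT19}.

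Let $G=(V,w,E)$ be a graph with positive vertex weights. A \emph{fractional cover} is a function $x:V\to\mathbb{R}_{\geq 0}$ with $x(u)+x(v)\geq 1$ for every edge $\{u,v\}$, and its weight is $w(x)=\sum_v w(v)x(v)$. An \emph{edge packing} (a $G$-valid function, in the terms of~\cite{BCS17}) is a function $\delta:E\to\mathbb{R}_{\geq 0}$ such that $\load(v)=\sum_{e\ni v}\delta(e)$ is at most $w(v)$ for every $v$, and its value is $|\delta|=\sum_e\delta(e)$. By duality, the minimum of $w(x)$ equals the maximum of $|\delta|$. We denote this number by $\OPT(G)$. A $\rho$-approximation is a cover of weight at most $\rho\cdot\OPT(G)$, or a packing of value at least $\OPT(G)/\rho$.

Fix an orientation of the edges and an integer $L\geq 1$. Suppose that an edge packing $\delta$ is built from zero by a sequence of positive increments, such that at every vertex all increments of incoming edges precede all increments of outgoing edges. Let $p(v)w(v)$ and $s(v)w(v)$ be the final sums of $\delta$ over the incoming and the outgoing edges of $v$, respectively. We call the sequence an \emph{$L$-filling} with \emph{levels} $h:V\to[1/L,1]$ if the following hold.
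\begin{itemize}
\item[(F1)] Right after an increment of an edge $v\to u$, we have $\load(u)\leq h(v)w(u)$.
\item[(F2)] For every edge $v\to u$, we have $p(u)\geq h(v)-1/L$.
\item[(F3)] For every $v$, we have $h(v)=1$ or $p(v)+s(v)\geq 1-1/L$.
\end{itemize}
Let $c=2-\sqrt{2}=1/\rho^*$, let $g(t)=1-(1-t)/\sqrt{2}$, and let $\Phi(t)=\int_0^t g$. Define
$$\alpha(v)=\Phi(p(v))+s(v)\bigl(1-g(h(v))\bigr).$$

\begin{theorem}
\label{thm:template}
For every $L$-filling, $\sum_v w(v)\alpha(v)\leq|\delta|$, and $\alpha(v)+\alpha(u)\geq c-2/L$ for every edge $\{u,v\}$.
\end{theorem}
\begin{proof}
On $[0,1]$, the function $g$ is increasing and takes values in $[0,1]$. By (F1), an increment of $v\to u$ by an amount $b$ raises $w(u)\Phi(\load(u)/w(u))$ by at most $b\cdot g(h(v))$. Summing over all increments gives $\sum_u w(u)\Phi(p(u))\leq\sum_v w(v)s(v)g(h(v))$. Hence $\sum_v w(v)\alpha(v)\leq\sum_v w(v)s(v)=|\delta|$.

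Now consider an edge $v\to u$, and write $p=p(v)$ and $h=h(v)$. By (F3), and since $g(1)=1$, we have $\alpha(v)\geq\Phi(p)+(1-p)(1-g(h))-1/L$. By (F2), we have $\alpha(u)\geq\Phi(h-1/L)\geq\Phi(h)-1/L$. Substituting $\Phi(t)=(t^2/2+(\sqrt{2}-1)t)/\sqrt{2}$ gives
\begin{equation}
\label{eq:square}
\Phi(p)+\Phi(h)+(1-p)(1-g(h))=c+\frac{(p+h-c)^2}{2\sqrt{2}}\geq c,
\end{equation}
and the second claim follows.
\end{proof}

\section{A degree-local implementation}
\label{sec:dist}
We now compute a filling so that each vertex is done early. We work on the bipartite double cover $H$ of $G$, as in~\cite{PS09}. Every vertex $v$ simulates two \emph{nodes} $v^0,v^1$ of weight $w(v)$, and every edge $\{u,v\}$ gives the two edges $\{u^0,v^1\}$ and $\{u^1,v^0\}$.

Let $L$ be the smallest power of two that is at least $16/\epsilon$. Let $K_j=2^j$, and let $j(v)$ be the smallest $j\geq 1$ for which $d(v)\leq K_j^{K_j}$. After one round in which neighbors exchange their degrees, time is divided into phases $2,3,4,\dots$, where phases $2j$ and $2j+1$ last $8K_jL$ rounds each. The phase of $v^0$ is $2j(v)$ and the phase of $v^1$ is $2j(v)+1$. Adjacent nodes have phases of different parity, and we orient each edge of $H$ from the earlier phase to the later one. We write $N^+(v)$ for the set of out-neighbors of a node $v$.

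\paragraph{Overview of Algorithm~\ref{alg}:}
Until its phase begins, a node only answers requests. In its phase, it tries to raise the loads of all its out-neighbors to a $1/L$ fraction of their weights, then to a $2/L$ fraction, and so on, until its own weight is almost used up. In each iteration it divides its remaining weight among the out-neighbors that are not yet known to have reached the current level. As in~\cite{BCS17}, either many of them accept the whole request, which uses up weight, or most of them reach the level. Both kinds of progress are measured against the degree of the requesting node only.

\begin{algorithm}[htbp]
\caption{Computing an $L$-filling, code for a node $v$ of $H$. Initially $\delta=0$.}
\label{alg}
\DontPrintSemicolon
\tcp{Before the phase of $v$}
\ForEach{message $(\req,\ell)$ from a neighbor $u$, one at a time}{
  $\bud=\min\{\req,\ \max\{0,\ \ell w(v)/L-\load(v)\}\}$\;
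  Add $\bud$ to $\delta(\{u,v\})$ and send $\bud$ to $u$\;
}
\tcp{In the phase of $v$}
$p(v)=\load(v)/w(v)$\;
\For{$\ell=1,\dots,L$}{
  $h(v)=\ell/L$\;
  $U=N^+(v)$\;
  \While{$U\neq\emptyset$ and $\load(v)<(1-1/L)w(v)$}{
    $\req=$ the largest $2^i$, $i\in\mathbb{Z}$, that is at most $(w(v)-\load(v))/|U|$\;
    Send $(\req,\ell)$ to all nodes in $U$\;
    \ForEach{$u\in U$, with response $\bud(u)$}{
      Add $\bud(u)$ to $\delta(\{u,v\})$\;
      \lIf{$\bud(u)<\req$}{remove $u$ from $U$}
    }
  }
  \lIf{$\load(v)\geq(1-1/L)w(v)$}{exit the for loop}
}
$s(v)=\load(v)/w(v)-p(v)$\;
Return $\alpha(v)=\Phi(p(v))+s(v)(1-g(h(v)))$\;
\end{algorithm}

When both of its nodes have returned, a vertex $v$ of $G$ halts with the outputs
$$x(v)=\min\left\{1,\frac{\alpha(v^0)+\alpha(v^1)}{2(c-2/L)}\right\}\quad\mbox{and}\quad\delta_G(\{u,v\})=\frac{\delta(\{u^0,v^1\})+\delta(\{u^1,v^0\})}{2}\quad\mbox{for every neighbor }u.$$

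\begin{theorem}
\label{thm:alg}
For every $0<\epsilon\leq 1$, the above deterministic algorithm finds a fractional cover $x$ and an edge packing $\delta_G$ with $w(x)\leq(\rho^*+\epsilon)|\delta_G|$. In particular, both are $(\rho^*+\epsilon)$-approximations. A vertex $v$ halts after $O(\log d(v)/(\epsilon\log\log d(v)))$ rounds if $d(v)>16$, and after $O(1/\epsilon)$ rounds otherwise.
\end{theorem}

We bound the time first, since correctness relies on the phases being long enough.

\begin{lemma}
\label{lem:time}
Every node returns within its phase, and every vertex halts within the time stated in Theorem~\ref{thm:alg}.
\end{lemma}
\begin{proof}
Consider a node $v$ of phase $2j$ or $2j+1$, and let $K=K_j$. Suppose that an iteration of the while loop changes $U$ to $U'$. At its start $w(v)-\load(v)>w(v)/L$, so $\req>w(v)/(2L|U|)$. All nodes of $U'$ granted the whole request. Thus, if $|U'|>|U|/K$ then $\load(v)$ grows by more than $w(v)/(2KL)$, which can happen at most $2KL$ times in total. Otherwise $|U'|\leq|U|/K$, which can happen at most $K+1$ times for each $\ell$, because $|N^+(v)|\leq K^K$. This gives at most $4KL$ iterations, of two rounds each.

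A vertex $v$ of $G$ therefore halts after at most $1+\sum_{j\leq j(v)}16K_jL\leq 32K_{j(v)}L$ rounds. If $d(v)\leq 16$ then $K_{j(v)}\leq 4$. Otherwise $j(v)\geq 2$, and $K=K_{j(v)}$ satisfies $(K/2)^{K/2}<d(v)$, so $K=O(\log d(v)/\log\log d(v))$.
\end{proof}

\begin{lemma}
\label{lem:approx}
The outputs $x$ and $\delta_G$ are feasible, and $w(x)\leq(\rho^*+\epsilon)|\delta_G|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:time}, an edge of $H$ is incremented only in the phase of its tail. Hence at every node the incoming increments precede the outgoing ones, and no edge changes after one of its endpoints returns. A response never takes the load of the responding node above its weight, and the requests of a node in one iteration sum to at most its remaining weight. So $\delta$ is an edge packing of $H$.

Condition (F1) holds by the definition of $\bud$, since $\ell/L$ never exceeds the final value of $h(v)$. For (F2), let this final value be $\ell/L$, and assume $\ell\geq 2$, as otherwise there is nothing to prove. The while loop for $\ell-1$ ended with $U=\emptyset$. Thus every $u\in N^+(v)$ granted less than some request of level $\ell-1$, after which its load was at least $(\ell-1)w(u)/L$. Condition (F3) lists the two ways in which the for loop can end.

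We can therefore apply Theorem~\ref{thm:template} to $H$. Adding its inequalities for the two copies of an edge $\{u,v\}$ gives $x(u)+x(v)\geq 1$. It also gives $w(x)\leq|\delta|/(2(c-2/L))=|\delta_G|/(c-2/L)$. Finally, $L\geq 16$ implies $c(c-2/L)\geq 1/4$, and so $1/(c-2/L)\leq 1/c+8/L\leq\rho^*+\epsilon$.
\end{proof}

Together, Lemmas~\ref{lem:time} and~\ref{lem:approx} prove Theorem~\ref{thm:alg}.

\section{Short messages and integral covers}
\label{sec:congest}
Suppose that the weights are integers between $1$ and $W$, and let $2^b$ be the largest power of two that is at most $2L\Delta$. Every request is a power of two larger than $1/(2L\Delta)$, and is thus a multiple of $2^{-b}$. So is every number $\ell w(v)/L$, and by induction so are all budgets and loads. None of these exceeds $W$. Messages therefore have $O(\log(W\Delta/\epsilon))$ bits, which is $O(\log n)$ when $W$ and $1/\epsilon$ are polynomial in $n$.

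Next, suppose that $G$ comes with a proper coloring in white and black, and that the vertices share a uniformly random $\theta\in(0,1)$. In the standard threshold rounding, a white vertex joins the cover if $x(v)\geq\theta$, and a black vertex joins if $x(v)\geq 1-\theta$. This needs no communication, always covers all edges, and has expected weight $w(x)$. In this setting we thus get an expected $(\rho^*+\epsilon)$-approximation for integral MWVC. The lower bound below allows both the coloring and shared randomness, and in bipartite graphs the integral and fractional optima coincide, so $\rho^*$ is the threshold here as well.

\section{Hiding the future behind high degrees}
\label{sec:hide}
From now on the input graphs are unweighted and $2$-colored, and we work in the LOCAL model. Algorithms may use IDs, private and shared randomness, and knowledge of the input graph up to isomorphism. A vertex \emph{completes} when it fixes its output, which is $x(v)$ for a cover and the values of all its edges for a matching. It may continue to communicate afterwards. Feasibility and the time bounds must hold in every execution, while the approximation factor need only hold in expectation.

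\paragraph{Patterns:}
We describe online instances as follows. A \emph{pattern} $P=(Q,m,t,D)$ consists of a finite set $Q$ of \emph{types}, positive rational \emph{masses} $m(a)$, \emph{deadlines} $t(a)\in\{1,\dots,R\}$, and nonnegative rationals $D(a,b)$. We require that $D$ is \emph{balanced}, meaning $m(a)D(a,b)=m(b)D(b,a)$, and that $D(a,b)=0$ whenever $t(a)=t(b)$. One should think of $D(a,b)$ as the number of neighbors of type $b$ of a vertex of type $a$. For $C\subseteq Q$ we write $m(C)=\sum_{b\in C}m(b)$ and $D(a,C)=\sum_{b\in C}D(a,b)$.

The \emph{edges} of $P$ are the pairs $\{a,b\}$ with $D(a,b)>0$. This makes $P$ a graph with weights $m$, so its fractional covers and $\OPT(P)$ are defined. A \emph{matching of $P$} is a symmetric nonnegative function $y$ on the edges with $\sum_b D(a,b)y(a,b)\leq 1$ for all $a$. Its value is $|y|=\sum_{\{a,b\}}m(a)D(a,b)y(a,b)$. This is an edge packing written in different units, so the largest value is $\OPT(P)$.

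The \emph{time} of a pair $\{a,b\}$ is $\min\{t(a),t(b)\}$. Let $D_\sigma$ agree with $D$ on pairs of time $\sigma$ and be zero elsewhere. An equivalence relation $\sim$ on $Q$ is \emph{$\tau$-stable} if $a\sim a'$ implies that $t(a)=t(a')$, and that $D_\sigma(a,C)=D_\sigma(a',C)$ for every $\sigma\leq\tau$ and every class $C$. Informally, related types cannot be told apart using the deadlines and the edges of time at most $\tau$.

A cover $z$ of $P$ is \emph{$\tau$-causal} if $z(a)=z(a')$ whenever $t(a)=\tau$ and $a\sim a'$ for some $\tau$-stable relation. A matching $y$ of $P$ is \emph{$\tau$-causal} if $y(a,b)=y(a,b')$ whenever $t(a)=\tau$, both pairs are edges, and $b\sim b'$ for some $\tau$-stable relation. The following theorem says that vertices that complete early can only produce causal solutions.

\begin{theorem}
\label{thm:hide}
For every pattern $P$ with $R\geq 2$ and integral $D$ there is an integer $\Lambda$ with the following property. Let $0<\eta\leq 1$, let $1\leq k_2\leq\dots\leq k_R$ be integers, and define
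$$\beta_\sigma=\lceil 2Rk_\sigma/\eta\rceil\qquad\mbox{and}\qquad\Delta_\tau=\Lambda\Bigl(1+\sum_{\sigma=2}^{\tau}\beta_\sigma^{k_\sigma}\Bigr).$$
Then there is a $2$-colored graph $G$, each of whose vertices has a type in $Q$ (which is not part of the input), such that:
\begin{itemize}
\item[(a)] A vertex of type $a$ has degree at most $\Delta_{t(a)}$. If $t(a)=1$ then its degree is $D(a,Q)$.
\item[(b)] Every $\rho$-approximation algorithm for fractional vertex cover on $G$ yields a fractional cover $z$ of $P$ of weight at most $\rho(\OPT(P)+\eta m(Q))$. Every $\rho$-approximation algorithm for fractional matching on $G$ yields a matching $y$ of $P$ with $|y|\geq\OPT(P)/\rho-\eta m(Q)$.
\item[(c)] If $\tau<R$ and all vertices whose type has deadline $\tau$ complete in fewer than $k_{\tau+1}$ rounds, then the solution in (b) is $\tau$-causal.
\end{itemize}
\end{theorem}

The important point is that $\Delta_\tau$ does not depend on $k_{\tau+1},\dots,k_R$.

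\paragraph{The construction:}
Let $J(a,b)=\lambda m(b)$ if $t(a)\neq t(b)$ and $J(a,b)=0$ otherwise, where $\lambda>0$ is such that all numbers $\lambda m(b)$ are integers and $J\geq D$. Let $\Lambda=\lambda m(Q)$, and let $J_\sigma$ be the part of $J$ on pairs of time $\sigma$. The matrix $J_\sigma$ is balanced, and $J_\sigma(a,C)$ depends on $a$ only through $t(a)$. We will make $D_\sigma$ look like a multiple of $J_\sigma$.

A \emph{state} is a tuple $(a,\xi^2,\dots,\xi^R)$, where $a\in Q$ is its type and $\xi^\sigma\in\{0,1\}^{k_\sigma}$. Its mass is $m(a)\prod_\sigma\beta_\sigma^{-|\xi^\sigma|}$, where $|\xi|$ is the number of ones in $\xi$. A state is \emph{clean} if all its bits are zero, and is a \emph{decoy} otherwise. The total mass of the decoys is
\begin{equation}
\label{eq:decoy}
m(Q)\Bigl(\prod_\sigma(1+1/\beta_\sigma)^{k_\sigma}-1\Bigr)\leq m(Q)(e^{\eta/2}-1)\leq\eta m(Q).
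\end{equation}

We define a multiset of \emph{moves} out of each state, in stages $1,\dots,R$. In stage $1$ there are $D_1(a,b)$ moves that change the type from $a$ to $b$ and keep all bits. For a stage $\sigma\geq 2$, abbreviate $k=k_\sigma$, $\beta=\beta_\sigma$ and $\xi=\xi^\sigma$, and let
$$\phi_i(\xi)=\beta^{\,k-i+\xi_1+\dots+\xi_i}\qquad\mbox{for }i=1,\dots,k.$$
These are integers with $\beta^k\geq\phi_1(\xi)\geq\dots\geq\phi_k(\xi)\geq 1$. The moves of stage $\sigma$ that change the type from $a$ to $b$ keep all strings other than $\xi$, and they consist of:
\begin{itemize}
\item $(\phi_i(\xi)-\phi_{i+1}(\xi))\,J_\sigma(a,b)$ moves that flip bit $i$ of $\xi$, for each $i<k$;
\item $\phi_k(\xi)\,(J_\sigma(a,b)-D_\sigma(a,b))$ moves that flip bit $k$ of $\xi$;
\item $\phi_k(\xi)\,D_\sigma(a,b)$ moves that keep $\xi$.
\end{itemize}
(A bit $i<k$ can be flipped only when the next bit is zero, as in the East model of statistical physics~\cite{JE91}.) These numbers telescope. For every $1\leq i\leq k$,
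\begin{equation}
\label{eq:telescope}
\mbox{exactly }\phi_i(\xi)J_\sigma(a,b)\mbox{ of these moves keep bits }1,\dots,i-1\mbox{ of }\xi.
\end{equation}

\begin{lemma}
\label{lem:realize}
There are an integer $n_0$ and a $2$-colored graph $G$ of girth more than $2k_R+1$, in which each color has $n_0\mu$ vertices in each state of mass $\mu$, and every vertex has as many neighbors in each state as there are moves to that state from its own.
\end{lemma}
\begin{proof}
Changing bit $i$ of $\xi$ from $0$ to $1$ divides the mass by $\beta$, and multiplies $\phi_i(\xi)$ by $\beta$, as well as $\phi_{i+1}(\xi)$ if $i<k$. Since $D_\sigma$ and $J_\sigma$ are balanced, the numbers of moves are balanced with respect to the masses of the states. Choose $n_0$ so that each $n_0\mu$ is an integer no smaller than the number of moves out of any state. For each ordered pair of states, join the white vertices of the first to the black vertices of the second by a simple biregular graph with the prescribed degrees. Such a graph exists because the two edge counts agree and neither degree exceeds the size of the opposite side.

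To raise the girth we take a standard lift, which multiplies $n_0$ by an integer and preserves all other properties. Let $\Omega$ be the set of reduced words of length at most $2k_R+1$ in the free group generated by the edges, and let $\Gamma$ be the group of permutations of $\Omega$, acting on the right. For each edge $e$, extend the partial injection $\omega\mapsto\omega e$ of $\Omega$ to some $\gamma_e\in\Gamma$. Replace each vertex $v$ by $\{v\}\times\Gamma$, and replace each edge $e$ from a white $u$ to a black $v$ by the edges $\{(u,\gamma),(v,\gamma\gamma_e)\}$. A cycle of length at most $2k_R+1$ would give a nonempty word of $\Omega$ whose permutation is the identity. This is impossible, as that permutation maps the empty word to the word itself.
\end{proof}

\begin{lemma}
\label{lem:views}
Let $\tau<R$ and let $\sim$ be $\tau$-stable. Let $v,v'$ be clean vertices of the same color whose types are related by $\sim$. Then there is a color-preserving isomorphism between their balls of radius $k_{\tau+1}$ that maps $v$ to $v'$. If $u,u'$ are clean neighbors of $v,v'$, respectively, whose types are related by $\sim$, then the isomorphism can be chosen to map $u$ to $u'$.
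\end{lemma}
\begin{proof}
For $0\leq j\leq k_{\tau+1}$, call two states \emph{$j$-equivalent} if their types are related by $\sim$, their strings of each stage $\sigma\leq\tau$ are equal, and their strings of each stage $\sigma>\tau$ agree outside the last $j$ bits. The relation gets coarser as $j$ grows. We claim that for $j<k_{\tau+1}$, two $j$-equivalent states have the same number of moves into each $(j+1)$-equivalence class.

Let $a\sim a'$ be their types. Fix a stage $\sigma$ and a class $C$ of $\sim$, and consider the moves of stage $\sigma$ that lead to a type in $C$. We have $J_\sigma(a,C)=J_\sigma(a',C)$ because $t(a)=t(a')$.

If $\sigma\leq\tau$, then also $D_\sigma(a,C)=D_\sigma(a',C)$, and for $\sigma\geq 2$ the two states have the same string of stage $\sigma$. They therefore have equally many moves that flip any given bit, and equally many moves that flip no bit. Corresponding moves lead to $j$-equivalent states.

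If $\sigma>\tau$, let $i=k_\sigma-j\geq 1$. The two strings of stage $\sigma$ agree on bits $1,\dots,i$, so they have the same values of $\phi_1,\dots,\phi_i$. For each $i'<i$, both states thus have $(\phi_{i'}-\phi_{i'+1})J_\sigma(a,C)$ moves that flip bit $i'$, and these lead to $j$-equivalent states. By~(\ref{eq:telescope}), both have $\phi_iJ_\sigma(a,C)$ other moves. These keep bits $1,\dots,i-1$, so they all lead into one $(j+1)$-equivalence class. This proves the claim.

By the bound on the girth, both balls are trees. We build the isomorphism layer by layer, so that vertices paired at depth $j$ have $j$-equivalent states. The roots are $0$-equivalent. For a pair at depth $j<k_{\tau+1}$, the claim gives a bijection between their neighbors that preserves $(j+1)$-equivalence classes, and inside each class the bijection is arbitrary. If $j\geq 1$, the two parents are $(j-1)$-equivalent and hence lie in the same class, so we can pair them with each other and obtain a bijection between the children. If $j=0$, we can pair $u$ with $u'$ for the same reason. Colors are preserved since they are determined by depth.
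\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Let $G$ be the graph of Lemma~\ref{lem:realize}. A state of type $a$ has no moves in stages $\sigma>t(a)$. It has $D_1(a,Q)\leq\Lambda$ moves in stage $1$, and by~(\ref{eq:telescope}) with $i=1$ it has at most $\beta_\sigma^{k_\sigma}\Lambda$ moves in a stage $\sigma\geq 2$. This gives (a).

Let $Z=2n_0$. There are $Zm(a)$ clean vertices of type $a$. Since $\phi_k(0,\dots,0)=1$, each of them has exactly $D(a,b)$ clean neighbors of type $b$. By~(\ref{eq:decoy}), there are at most $Z\eta m(Q)$ decoy vertices. We can copy a matching of $P$ to the edges between clean vertices, and we can copy a cover of $P$ to the clean vertices while giving value $1$ to the decoys. Hence
$$Z\cdot\OPT(P)\leq\OPT(G)\leq Z\bigl(\OPT(P)+\eta m(Q)\bigr).$$

Run the given algorithm on $G$ with uniformly random distinct IDs and uniformly random port numbers. For covers, let $z(a)$ be the expected output, averaged over the clean vertices of type $a$. Averaging the covering constraints over the edges between clean vertices of types $a$ and $b$ gives $z(a)+z(b)\geq 1$ for every edge of $P$. The weight of $z$ is at most $\rho\cdot\OPT(G)/Z$. For matchings, let $y(a,b)$ be the expected value of an edge, averaged over the edges between clean vertices of types $a$ and $b$. Averaging the packing constraints over the clean vertices of type $a$ shows that $y$ is a matching of $P$. Edges that touch decoys carry a total of at most $Z\eta m(Q)$, so $Z|y|\geq\OPT(G)/\rho-Z\eta m(Q)$. This gives (b).

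If a vertex completes in fewer than $k_{\tau+1}$ rounds, the distribution of its output is determined by its rooted, colored ball of radius $k_{\tau+1}$. Let $t(a)=\tau$ and let $\sim$ be $\tau$-stable. If $a\sim a'$, then by Lemma~\ref{lem:views} clean vertices of types $a$ and $a'$ of the same color have the same expected output, and so $z(a)=z(a')$. If $b\sim b'$ are neighbors of $a$ in $P$, apply the lemma with $v=v'$, a clean vertex of type $a$. It shows that all edges from $v$ to clean vertices of types $b$ and $b'$ have the same expected value. Both $y(a,b)$ and $y(a,b')$ equal the average of this value over $v$. This gives (c).
\end{proof}

\section{The lower bounds}
\label{sec:lb}
We begin with a small application, which already shows the shape of the general argument.

\begin{theorem}
\label{thm:two}
Fix $\rho<4/3$. For every $\rho$-approximation algorithm for fractional vertex cover or for fractional matching on $2$-colored graphs of maximum degree at most $\Delta$, there is such a graph in which a vertex of degree $2$ takes $\Omega(\log\Delta/\log\log\Delta)$ rounds to complete in some execution.
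\end{theorem}
\begin{proof}
In both patterns below, types $a,a'$ have deadline $1$, types $b,b'$ have deadline $2$, and type $e$ has deadline $3$.

For matchings, take the path $b',a,b,e$, where all masses and all nonzero entries of $D$ are $1$. Its optimum is $2$. The relation that identifies only $b$ with $b'$ is $1$-stable. A $1$-causal matching thus has $y(a,b')=y(a,b)\leq 1/2$ and $y(a,b)+y(b,e)\leq 1$, so its value is at most $3/2$.

For covers, take the path $a,b,e$ and the disjoint edge $\{a',b'\}$. Let $a,a'$ have mass $1$ and the other types have mass $2$. Let $D(a,b)=D(a',b')=2$, and let the other nonzero entries be $1$. The optimum is $3$. The relation that identifies $a$ with $a'$ and $b$ with $b'$ is $1$-stable. A $1$-causal cover thus has $z(a)=z(a')$, so its weight is $2(z(a')+z(b'))+2(z(b)+z(e))\geq 4$.

Apply Theorem~\ref{thm:hide} with $k_2=k_3=k$ and with a constant $\eta$ that is small enough in terms of $\rho$. By (b), the resulting solution is not $1$-causal. By (c), some vertex of deadline $1$ takes at least $k$ rounds, and by (a) its degree is $2$. The maximum degree is $(O(k))^{k}$, which is at most $\Delta$ for some $k=\Omega(\log\Delta/\log\log\Delta)$.
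\end{proof}

With many deadlines, the bound rises from $4/3$ to the factor of our algorithm.

\begin{theorem}
\label{thm:lb}
Let $\rho<1+1/\sqrt{2}$ and let $f:\mathbb{N}\to\mathbb{N}$ be any function. For each of fractional vertex cover and fractional matching, there is an unweighted $2$-colored graph on which no algorithm in which every vertex $v$ completes within $f(d(v))$ rounds is a $\rho$-approximation, even in expectation.
\end{theorem}

We build a pattern $P^+$ with a large optimum, and unfold it into a forest $P^-$ with a small optimum. We then show that a causal cover of $P^-$ also covers $P^+$, and that a causal matching of $P^+$ also fits in $P^-$.

\paragraph{The masses:}
Let $T(u)=u(u+1)/2$, and let $S,N$ be positive integers with $T(S)=2T(N)$. There are infinitely many such pairs, since $(3,2)$ is one and the map $(S,N)\mapsto(3S+4N+3,\,2S+3N+2)$ preserves the equation. Let $q=S-N$ and $r=2N-S$. Both are positive and $q+r=N$. As $N$ grows, $S/N\to\sqrt{2}$, and therefore
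\begin{equation}
\label{eq:limit}
\frac{N+1}{r+1}\to\frac{1}{2-\sqrt{2}}=\rho^*.
\end{equation}
Define
$$M_i=\frac{T(N)-T(q+i)}{(q+i)(N-i)}\quad(0\leq i\leq r)\qquad\mbox{and}\qquad\kappa_i=\frac{M_i}{q+i+1}>0\quad(0\leq i<r).$$

\begin{lemma}
\label{lem:masses}
For $0\leq i<r$ we have $\sum_{j=i}^{r-1}(\kappa_j+\kappa_{r-1-j})=M_i$. Moreover, $\sum_{j=0}^{r-1}\kappa_j=1/2$.
\end{lemma}
\begin{proof}
Let $u=q+i$ and $v=N-i$, so that $u+v=S$. From $2T(N)=T(u+v)=T(u)+T(v)+uv$ we get $M_i+M_{r-i}=1$ for $0\leq i\leq r$. As $M_r=0$, this gives $M_0=1$. For $i<r$ it also gives $\kappa_{r-1-i}=(1-M_{i+1})/v$. Hence
$$M_{i+1}+\kappa_{r-1-i}=\frac{(v-1)M_{i+1}+1}{v}=\frac{T(N)-T(u+1)+(u+1)}{(u+1)v}=\frac{T(N)-T(u)}{(u+1)v}=M_i-\kappa_i.$$
Thus $\kappa_i+\kappa_{r-1-i}=M_i-M_{i+1}$, and both claims follow by summation.
\end{proof}

\paragraph{The pattern $P^+$:}
Fix $R>r$. For $1\leq\tau\leq R$ and $0\leq i<r$ there are two types, $A_{\tau,i}$ and $B_{\tau,i}$, both of deadline $\tau$ and mass $\kappa_i$. The types of each deadline have total mass $1$. The \emph{height} of $A_{\tau,i}$ is $r-1-i$, and the height of $B_{\tau,i}$ is $i$. The \emph{children} of a type of deadline $\tau$ and height $h$ are the types $A_{\tau-r+i,\,i}$ with $0\leq i\leq h$ and $\tau-r+i\geq 1$. If $a$ is a child of $b$, we call $b$ a \emph{parent} of $a$, and set $D(b,a)=1$ and $D(a,b)=m(b)/m(a)$. All other entries of $D$ are zero. A type with no parent is a \emph{root}.

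The roots are all the $B$ types, together with the types $A_{\tau,i}$ for which $\tau+r-i>R$. The parents of any other $A_{\tau,i}$ are the types of deadline $\tau+r-i>\tau$ and height at least $i$. By Lemma~\ref{lem:masses}, their total mass is $M_i$. So for such a type $a=A_{\tau,i}$,
\begin{equation}
\label{eq:parents}
\sum_{b\text{ parent of }a}D(a,b)=\frac{M_i}{\kappa_i}=q+i+1.
\end{equation}

\paragraph{The pattern $P^-$:}
The types of $P^-$ are the \emph{paths} $\pi=(a_0,\dots,a_\ell)$ of types of $P^+$, with $\ell\geq 0$, in which $a_0$ is a root and each further entry is a child of the preceding one. Deadlines decrease along a path, so there are finitely many paths. The \emph{label} of $\pi$ is $a_\ell$, and the deadline of $\pi$ is that of its label. The path $(a_0)$ has mass $m(a_0)$. If $\pi'$ extends $\pi$ by the single entry $A_{\tau,i}$, we set
$$m(\pi')=\frac{m(\pi)}{q+i+1},\qquad D(\pi,\pi')=1,\qquad D(\pi',\pi)=q+i+1.$$
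All other entries of $D$ are zero. For every type $a$ of $P^+$,
\begin{equation}
\label{eq:labels}
\mbox{the paths with label }a\mbox{ have total mass }m(a).
\end{equation}
This is clear for roots. For any other $A_{\tau,i}$, downward induction on the deadline shows that the total is $M_i/(q+i+1)=\kappa_i$. In particular, both patterns have total mass $R$.

\begin{lemma}
\label{lem:opt}
$\OPT(P^+)\geq(R-r)/2$ and $\OPT(P^-)\leq\frac{R(r+1)}{2(N+1)}+r$.
\end{lemma}
\begin{proof}
For $\tau\leq R-r$ and $0\leq i<r$, the pairs $\{A_{\tau,i},B_{\tau+r-i,\,i}\}$ are disjoint edges of $P^+$, with both endpoints of mass $\kappa_i$. This gives the first bound.

Call a path $(a_0,\dots,a_\ell)$ \emph{odd} if $\ell$ is odd. Every edge of $P^-$ has exactly one odd endpoint, so it suffices to bound the mass of the odd paths. Those of deadline at most $r$ have mass at most $r$. An odd path $\pi$ of a larger deadline has some label $A_{\tau,i}$ and all $r-i$ of its extensions, so $\sum_{\pi'}D(\pi,\pi')=(r-i)+(q+i+1)=N+1$. The mass of these paths, multiplied by $N+1$, is therefore at most the sum of $m(\pi)D(\pi,\pi')$ over all edges $\{\pi,\pi'\}$. We evaluate this sum at the shorter path of each edge. A type of height $h$ has at most $h+1$ children, so by~(\ref{eq:labels}) the sum is at most
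$$R\sum_{i=0}^{r-1}\kappa_i\bigl((r-i)+(i+1)\bigr)=\frac{R(r+1)}{2},$$
which gives the second bound.
\end{proof}

\begin{lemma}
\label{lem:transfer}
A matching of $P^+$ that is $\tau$-causal for all $\tau<R$ has value at most $\OPT(P^-)$. A cover of $P^-$ that is $\tau$-causal for all $\tau<R$ has weight at least $\OPT(P^+)$.
\end{lemma}
\begin{proof}
In $P^+$, write $b\sim_\tau b'$ if $b=b'$, or if $t(b)=t(b')>\tau$ and the two types have the same children of deadline at most $\tau$. This relation is $\tau$-stable, because the only edges of time at most $\tau$ at a type of a larger deadline lead to such children, with $D=1$. Any two parents of $A_{\tau,i}$ are related by $\sim_\tau$. Indeed, both have deadline $\tau+r-i$ and height at least $i$, so for both the children of deadline at most $\tau$ are the types $A_{\tau-i+j,\,j}$ with $0\leq j\leq i$ and $\tau-i+j\geq 1$.

Let $y$ be a matching as in the statement. A type $a$ that is not a root has deadline less than $R$, so $y(a,b)$ has the same value $y_a$ for all parents $b$ of $a$. In $P^-$, assign $y_a$ to every edge between a path and its extension by $a$. By~(\ref{eq:parents}), the constraint at a path is then identical to the constraint at its label in $P^+$, so this is a matching of $P^-$. By~(\ref{eq:labels}), in both patterns the value is $\sum_b m(b)\sum_{a\text{ child of }b}y_a$. Hence $|y|\leq\OPT(P^-)$.

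For covers we need a stable relation on $P^-$. If a path $\pi$ has an entry of deadline larger than $\tau$, take the last such entry, delete everything before it, and replace it by its class under $\sim_\tau$. Call the resulting sequence the \emph{$\tau$-signature} of $\pi$. If there is no such entry, the signature is $\pi$ itself. We claim that having the same signature is a $\tau$-stable relation. The signature determines the deadline. The edges of time at most $\tau$ at $\pi$ are of two kinds.
\begin{itemize}
\item There is an edge, with $D=1$, to the extension of $\pi$ by each child $a$ of its label with $t(a)\leq\tau$. The set of these children is determined by the signature of $\pi$, and the signature of the extension is obtained by appending $a$.
\item If $t(\pi)\leq\tau$ and the signature has at least two entries, there is an edge to the path obtained by removing the last entry of $\pi$. Its signature is obtained by removing the last entry of the signature of $\pi$, and that entry determines the value of $D$.
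\end{itemize}
This proves the claim.

Now let $z$ be a cover as in the statement. A root is the label of a single path. If $a=A_{\tau,i}$ is not a root, then $\tau<R$ and all parents of $a$ lie in one class $C$ of $\sim_\tau$, so all paths with label $a$ have the $\tau$-signature $(C,a)$. Hence $z(\pi)$ depends only on the label of $\pi$, and $z$ defines a function on the types of $P^+$. By~(\ref{eq:labels}), this function has the same weight as $z$, and every type is the label of some path. Every edge of $P^+$ is therefore the pair of labels of some edge of $P^-$, so the function is a fractional cover of $P^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By~(\ref{eq:limit}), we can choose $S,N$ with $(N+1)/(r+1)>\rho$. By Lemma~\ref{lem:opt}, we can then choose $R$ large enough and $\eta$ small enough that
\begin{equation}
\label{eq:gap}
\OPT(P^+)>\rho\bigl(\OPT(P^-)+\eta R\bigr).
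\end{equation}
Let $P$ be $P^-$ for covers and $P^+$ for matchings. Multiply its matrix $D$ by a common denominator. This changes neither the covers nor the stable relations, and it rescales the matchings without changing their values. For $\tau=1,\dots,R-1$ in turn, set
$$k_{\tau+1}=1+\max\{f(d): d\leq\Delta_\tau\},$$
which is well defined because $\Delta_\tau$ does not depend on $k_{\tau+1},\dots,k_R$. The sequence is nondecreasing. Let $G$ be the graph given by Theorem~\ref{thm:hide}, and suppose that a $\rho$-approximation algorithm as in the statement exists for $G$. By (a) and (c), the solution of $P$ that it yields is $\tau$-causal for every $\tau<R$. By (b) and Lemma~\ref{lem:transfer}, we get $\OPT(P^+)\leq\rho(\OPT(P^-)+\eta R)$ for covers, and $\OPT(P^+)/\rho-\eta R\leq\OPT(P^-)$ for matchings. Each of these contradicts~(\ref{eq:gap}).
\end{proof}

\section{Discussion}
\label{sec:discussion}
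A small dependence on $n$ does not get around Theorem~\ref{thm:lb}. Suppose that $f$ is bounded by a tower of exponentials of fixed height, and that $v$ is allowed $f(d(v))\cdot\log^*n$ rounds. In the last proof, take $k_{\tau+1}=1+s\cdot\max\{f(d):d\leq\Delta_\tau\}$ for an integer $s$. With $P$ and $\eta$ fixed, and with the smallest admissible $n_0$ before the lift, the size of the graph in Lemma~\ref{lem:realize} is bounded by a tower of fixed height in $s$. Hence $\log^*n\leq s$ when $s$ is large, and the proof applies as it is.

For integral matchings we prove only the lower bound. We do not know whether a randomized degree-local algorithm can approach the factor $1+1/\sqrt{2}$ for them.

\end{document}
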